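\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ln}{\mathcal L_n}
\newcommand{\Ball}{\mathcal B}
\newcommand{\NGD}{\mathrm{NGD}}
\newcommand{\eps}{\varepsilon}

\title{The sample complexity of differentially private M-estimation\\ under unknown curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many observations are needed to approximate a convex M-estimator under Gaussian differential privacy when nothing is known about the curvature of the loss. First, under local strong convexity, we give a polynomial-time estimator whose error and minimum sample size are both optimal up to universal constants. This removes the extra logarithmic factors, the smoothness assumption and the warm start from the main theorem of Avella-Medina, Bradshaw and Loh. Second, we treat arbitrary growth of the loss. A single estimator, which we do not know how to compute efficiently, attains the minimax sample size for every growth profile, up to a constant in fixed dimension and up to a factor of order $\sqrt{\log\log p}$ in dimension $p$. This goes beyond what isotropically perturbed gradients can achieve. On some profiles, every method based on them needs order $\sqrt{\log n}$ times as many observations, even if it is tuned to the profile.
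\end{abstract}

\section{Introduction}

Differential privacy lets the holder of a sensitive data set publish a fitted model while limiting what can be learned about any one record. The price is a random perturbation of the fit. For an M-estimator, the size of the necessary perturbation depends on how sharply the empirical loss rises away from its minimizer $\hat\theta$, and that is itself a feature of the private data.

Avella-Medina, Bradshaw and Loh \cite{ABL} analyzed this problem under $\mu$-Gaussian differential privacy ($\mu$-GDP), for convex losses on $\R^p$ with gradients bounded by $B$. Their main theorem \cite[Theorem 2]{ABL} assumes that the empirical loss is smooth, that it is strongly convex near $\hat\theta$, and that the starting point is good. After $K\gtrsim\log n$ steps, noisy gradient descent then satisfies
\begin{equation}\label{eq:ABL}
\|\theta^{(K)}-\hat\theta\|\le C'\,\frac{\sqrt K\,\bigl(\sqrt p+\sqrt{2\log(K/\xi)}\bigr)}{\mu n}
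\end{equation}
with probability at least $1-\xi$. The constant $C'$ and the admissible tuning depend on the curvature and smoothness. A start at distance $R$ is handled at the price of a sample size growing like $R^3$ \cite[Proposition 1]{ABL}. Under further conditions on the Hessian, their noisy Newton method lowers $K$ to order $\log\log n$.

We improve this result in the following respects:
\begin{enumerate}[(a)]
\item Local strong convexity: Suppose only that the loss grows like $\tau\|\theta-\hat\theta\|^2$ within distance $r$ of $\hat\theta$, on a parameter set of diameter $R$. We give a polynomial-time estimator that knows neither $\tau$ nor $r$ and satisfies
\[
\|\tilde\theta-\hat\theta\|\le C\,\frac{B\sqrt{p+\log(1/\xi)}}{\tau\mu n}
\quad\text{whenever}\quad
n\ge C\,\frac{B\sqrt{p\log(eR/r)+\log(1/\xi)}}{\tau r\mu},
\]
with $C$ universal (Theorem~\ref{thm:local}). Both expressions are optimal, even for smooth losses with known curvature (Proposition~\ref{prop:lower}).

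\item Arbitrary growth: Let $D(u)$ be the diameter of the set where the loss is within $u$ of its minimum. Our main result (Theorems~\ref{thm:main} and~\ref{thm:lower}) is that the sample size needed for excess loss $\eps$ is
\[
\frac B\mu\,\sup_{u\ge\eps}\frac{D(u)}u\sqrt{p\log(eu/\eps)+\log(1/\xi)},
\]
up to a factor $O(\sqrt{1+\log\log(ep)})$. This factor involves none of $n$, $R$, $\eps$, $\xi$ and $D$, and the estimator knows neither $D$ nor $\eps$.

\item The limits of noisy gradients: For methods that see only gradients with isotropic Gaussian noise, we prove a stronger lower bound, with an integral over scales in place of the supremum. The two can differ by a factor of order $\sqrt{\log n}$ (Corollary~\ref{cor:sep}). Thus no choice of step sizes, restarts or budget allocation yields (b). We obtain it from a sampling mechanism whose privacy cost does not accumulate over scales.
\end{enumerate}

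\subsection{Related literature}

When a known modulus of strong convexity holds for every data set, output perturbation \cite{CMS} and the exponential mechanism \cite{GLL,CCA} have error of order $1/(\mu n)$. Without such a modulus, the regularized mechanism analyzed in \cite{CCA} converges more slowly. When the curvature is known, unequal budgets across iterations are known to remove logarithmic factors \cite{HWZ}; see also the localization method of \cite{FKT}. So the absence of $\sqrt K$ in (a) would not by itself be new.

The closest work on unknown curvature is that of Asi, Levy and Duchi \cite{ALD}. They adapt to global growth of power type up to logarithmic factors, under pure and approximate privacy. Menart et al.\ \cite{Menart} adapt to a Kurdyka--{\L}ojasiewicz condition for smooth losses. Asi, Duchi and Talwar \cite{ADT} privately certify the curvature of quasi-self-concordant models under approximate privacy. For the geometric median, Haghifam, Steinke and Ullman \cite{HSU} estimate a radius and then run restarted gradient descent, with a sample size of order $\sqrt{p\log(R/r)}/\mu$ up to further logarithmic terms. Non-private restart schemes for unknown uniform convexity appear in \cite{JN}.

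Our constructions use several older ideas. The inner solver is the projected noisy gradient method of \cite{BST}. The outer search corrects its mistakes by backtracking, as in noisy binary search \cite{FRPU} and its use in one-dimensional stochastic optimization \cite{VZ}. It ends with a majority vote in the manner of \cite{NY}. The sampler is a relative of the inverse sensitivity and gradient-norm mechanisms \cite{AD,RA,ALD}, which were designed for pure privacy. Its choice of scale draws on propose-test-release \cite{DL} and on the sparse vector technique with a Gaussian threshold \cite{ZW}. The lower bounds use packing arguments \cite{HT,BS} and information bounds for gradient oracles \cite{RR,ABRW}.

\subsection{Outline}

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:search} presents the polynomial-time estimator, and Section~\ref{sec:sampler} combines it with the sampler to obtain the main result. Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:discussion} lists what remains open. The proofs are in the appendices.

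\section{Background}\label{sec:background}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and $\Ball_s(\theta)$ for the closed ball of radius $s$ about $\theta$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letters $c$ and $C$ denote positive universal constants that may change from line to line. Throughout, $\xi\in(0,1/8]$ and
\[
\ell=\log(1/\xi),\qquad \sigma=\frac{2B}{\mu n}.
\]

\subsection{Gaussian differential privacy}

Two data sets of size $n$ are neighbors if they differ in one record.

\begin{definition}[\cite{DRS}]\label{def:GDP}
A randomized algorithm is $\mu$-GDP if its output laws $P,P'$ on any two neighbors satisfy $\Phi^{-1}(\E_{P'}\phi)\le\Phi^{-1}(\E_P\phi)+\mu$ for every test $\phi$ with values in $[0,1]$.
\end{definition}

We use three known facts.
\begin{itemize}
\item If a statistic changes by at most $\mu\sigma$ in norm between neighbors, then adding independent $N(0,\sigma^2/b)$ noise to each coordinate is $\mu\sqrt b$-GDP \cite{DRS}. We say that this release has \emph{budget} $b$.
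\item A bounded number of such releases is jointly $\mu$-GDP if the budgets always sum to at most one. Each statistic and each budget may depend on earlier outputs \cite{ST,KTH}.
\item For data sets that differ in $k$ records, Definition~\ref{def:GDP} holds with $k\mu$ in place of $\mu$.
\end{itemize}

\subsection{M-estimators and their sublevel sets}

Let $\Theta\subset\R^p$ be a known compact convex set of diameter $R>0$. Let $\Ln(\theta)=n^{-1}\sum_i\rho(x_i,\theta)$, and let $\hat\theta$ be any minimizer of $\Ln$ on $\Theta$. The following condition is in force throughout.

\begin{condition}\label{cond:bounded}
For every $x$, the function $\rho(x,\cdot)$ is convex on $\Theta$ and has subgradients $\Psi(x,\theta)$ with $\|\Psi(x,\theta)\|\le B$, where $B$ is known.
\end{condition}

For $u>0$, put
\[
\Delta(\theta)=\Ln(\theta)-\Ln(\hat\theta),\qquad S(u)=\{\theta\in\Theta:\Delta(\theta)\le u\},\qquad D(u)=\operatorname{diam}S(u),\qquad g(u)=\frac u{D(u)}.
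\]
Thus $g(u)$ measures the slope of the loss in its flattest direction at height $u$. Both $D$ and $g$ are nondecreasing. For $g$ this follows from $\hat\theta+t(S(u)-\hat\theta)\subseteq S(tu)$ for $0<t\le1$. Also $D(u)=R$ for $u\ge BR$. Our results are stated in terms of
\begin{equation}\label{eq:functionals}
I(\eps)=\int_\eps^\infty\frac{du}{u\,g(u)^2},\qquad
\Lambda(\eps)=\sup_{u\ge\eps}\frac{\sqrt{p\log(eu/\eps)+\ell}}{g(u)}.
\end{equation}
Monotonicity of $D$ gives, for $t\ge1$,
\begin{equation}\label{eq:scaling}
g(\eps)^{-2}\le2I(\eps),\qquad g(\eps/t)\ge g(\eps)/t,\qquad I(\eps/t)\le t^2I(\eps).
\end{equation}
Except in Corollary~\ref{cor:normal}, the data are fixed and probabilities refer to the algorithm.

\section{Randomized M-estimators via noisy search}\label{sec:search}

Our first estimator restarts noisy gradient descent on a sequence of balls. It uses noisy tests to choose each radius and budget, and to undo earlier mistakes.

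For $\theta\in\Theta$, $s\ge0$ and $b\in(0,1]$, let $\NGD(\theta,s,b)$ be the average of $y_0,\dots,y_{K-1}$, where $y_0=\theta$ and
\begin{equation}\label{eq:NGD}
y_{k+1}=\Pi\Bigl[y_k-\eta\Bigl(\frac1n\sum_{i=1}^n\Psi(x_i,y_k)+\varsigma\sqrt K\,Z_k\Bigr)\Bigr],\quad
\varsigma=\frac\sigma{\sqrt b},\quad K=\lceil n^2\mu^2\rceil,\quad\eta=\frac s{K\varsigma\sqrt p}.
\end{equation}
Here $\Pi$ is the projection onto $\Theta\cap\Ball_s(\theta)$, and the $Z_k$ are independent standard normal vectors. This routine has total budget $b$.

To test whether $\Delta(\theta)\lesssim u$, we use the statistic
\begin{equation}\label{eq:M}
M(\theta,u)=\inf_{y\in\Theta\setminus\{\theta\}}\min\left\{\frac{\Ln(y)-\Ln(\theta)+u}{\|y-\theta\|},\ \frac{\Ln(y)-\Ln(\theta)+u}{\sqrt p\,\|y-\theta\|_\infty}\right\}.
\end{equation}
The second ratio makes $M$ computable by convex optimization. Let $\widehat M$ be a deterministic approximation of $M$ with error at most $\min\{\sigma,B/n\}$. Set
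\[
A=2^{26},\qquad\zeta=A\sigma\sqrt\ell,\qquad b(\gamma)=Ap\sigma^2/\gamma^2 .
\]
A \emph{reading} of $(\theta,u)$ is $\widehat M(\theta,u)+\zeta+N(0,\sigma^2/b)$, where $b$ is specified by the current round.

The search keeps a stack of nodes $(\theta,v,\gamma)$, each holding a point, a guessed bound on its excess loss and a guessed slope. The root is $(\theta^{(0)},2BR,B/2)$, where $\theta^{(0)}\in\Theta$ is arbitrary. A round at the top node $(\theta,v,\gamma)$ has \emph{weight} $b=b(\gamma)$ and runs as follows.
\begin{enumerate}
\item Read $(\theta,v)$. If the reading is below $\gamma/\sqrt p$, the round is \emph{rejected} and ends, and the node is removed unless it is the root.
\item Otherwise the round is \emph{accepted}. Compute $y=\NGD(\theta,v/\max\{\gamma,\zeta\},b)$ and read $(y,v/64)$.
\item If this reading is at least $4\gamma/\sqrt p$, \emph{advance} by pushing $(y,v/16,\min\{2\gamma,B/2\})$. Otherwise \emph{retry} by pushing $(\theta,4v,\gamma/2)$.
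\end{enumerate}
The search stops before the first round that would bring the total weight above $1/20$. Each accepted round then votes, with its weight, for the point $\theta$ of its node. Among the balls centered at a voted point, let $\Ball_s(\theta')$ be a smallest one holding more than half of the vote. The estimator is $\tilde\theta=\NGD(\theta',s,1/2)$. If no round was accepted, we set $\tilde\theta=\theta^{(0)}$.

\subsection{Convergence analysis}

Besides the loss and the data, the inputs are only $\Theta$, $B$, $\mu$ and $\xi$. The next theorem is proved in Appendix~\ref{app:search}.

\begin{theorem}\label{thm:search}
Assume Condition~\ref{cond:bounded}. Then:
\begin{enumerate}[(i)]
\item $\tilde\theta$ is $\mu$-GDP.
\item For every data set and every $\eps>0$ such that $n\ge C\frac B\mu\sqrt{pI(\eps)+\ell/g(\eps)^2}$, we have $\Delta(\tilde\theta)\le\eps$ with probability at least $1-\xi$.
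\item If $\Theta$ is a Euclidean ball and $\mu\le1$, then $\tilde\theta$ can be computed with $\mathrm{poly}(n,p)$ arithmetic operations and evaluations of $\rho$ and $\Psi$.
\end{enumerate}
\end{theorem}

We now specialize to the setting of \cite{ABL}.

\begin{condition}\label{cond:growth}
For some $\tau>0$ and $0<r\le R$, the observed data satisfy $\Delta(\theta)\ge\tau\|\theta-\hat\theta\|^2$ on $\Theta\cap\Ball_r(\hat\theta)$.
\end{condition}

\begin{theorem}\label{thm:local}
Assume Conditions~\ref{cond:bounded} and~\ref{cond:growth}, and let $0<\delta\le r$. If
\begin{equation}\label{eq:local}
n\ge C\,\frac B{\mu\tau}\left(\frac{\sqrt{p+\ell}}\delta+\frac{\sqrt{p\log(R/r)}}r\right),
\end{equation}
then $\Delta(\tilde\theta)\le\tau\delta^2$ and $\|\tilde\theta-\hat\theta\|\le\delta$ with probability at least $1-\xi$.
\end{theorem}

Taking $\delta=2CB\sqrt{p+\ell}/(\tau\mu n)$ gives the statement in the introduction.

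\begin{remark}
Suppose that the hypotheses of \cite[Theorem 2]{ABL} hold with curvature $\tau_1$ and radius $r_1$. They place $\hat\theta$ within $r_1/2$ of the starting point. On any ball about that point of radius at least $r_1/2$, they imply Condition~\ref{cond:growth} with $\tau=\tau_1$ and $r=r_1/2$. So Theorem~\ref{thm:local} covers their setting, and a pessimistic choice of ball affects only the logarithm in \eqref{eq:local}. Unlike their algorithm, ours takes $\xi$ and a bounded set as inputs, uses loss values, and needs many more passes over the data.
\end{remark}

The search also preserves the classical limit law, including for losses that are not smooth.

\begin{corollary}\label{cor:normal}
Fix $\rho$ and $\Theta$, and let $x_1,\dots,x_n$ be i.i.d.\ copies of $X$. Suppose that $\theta_0$ is interior to $\Theta$, that $\rho(X,\cdot)$ is almost surely differentiable at $\theta_0$, and that
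$\E[\rho(X,\theta_0+t)-\rho(X,\theta_0)]=\frac12t^\top\Gamma t+o(\|t\|^2)$ with $\Gamma$ positive definite. If $\mu_n\sqrt n\to\infty$ and $\xi_n=\min\{1/8,e^{-\mu_n\sqrt n}\}$, then
\[
\sqrt n(\tilde\theta-\theta_0)\to_dN\bigl(0,\ \Gamma^{-1}\E[\Psi(X,\theta_0)\Psi(X,\theta_0)^\top]\Gamma^{-1}\bigr).
\]
\end{corollary}

\subsection{Examples}

\begin{example}[Other growth rates]
With no curvature, the bound $D\le R$ gives $\Delta(\tilde\theta)\le C\sigma R\sqrt{p+\ell}$. If $\Delta(\theta)\ge\tau\|\theta-\hat\theta\|^\nu$ on $\Theta$ with $\nu>1$, then $D(u)\le2(u/\tau)^{1/\nu}$. The same estimator then satisfies
$\tau\|\tilde\theta-\hat\theta\|^{\nu-1}\le C\sigma\sqrt{p\nu/(\nu-1)+\ell}$. Each bound holds with probability at least $1-\xi$.
\end{example}

\begin{example}[Median regression]
For a covariate $x$ and response $y$, the loss $\min\{1,\|x\|^{-1}\}\,|y-x^\top\theta|$ satisfies Condition~\ref{cond:bounded} with $B=1$. The empirical loss is piecewise linear, so \eqref{eq:ABL} does not apply. Corollary~\ref{cor:normal} asks for curvature of the population loss only, and the loss need not be smoothed.
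\end{example}

\section{Randomized M-estimators via sampling and search}\label{sec:sampler}

The search pays for every scale it crosses, which is why Theorem~\ref{thm:search} involves an integral. We now locate $\hat\theta$ to within a factor polynomial in $p$ by a single draw, and leave only the remaining scales to the search.

\subsection{A sampler that chooses its own scale}

Let $A_1$ and $A_2$ be large universal constants. Define the normalized slope
\[
q(y)=\frac1{A_1\sigma}\sup_{z\in\Theta\setminus\{y\}}\frac{(\Ln(y)-\Ln(z))_+}{\|y-z\|},\qquad y\in\Theta .
\]
It is bounded and lower semicontinuous, and $q(\hat\theta)=0$. For $0<a\le R$, let
\[
H(a)=\sup_{\substack{y,z\in\Theta\\ \|y-z\|\ge a}}\left\{2\sqrt{p\log\frac{\|y-z\|}a}-\max\{q(y),q(z)\}\right\},\qquad
\bar H(a)=\log\int_a^Re^{H(t)}\,\frac{dt}t .
\]
A large value of $H(a)$ means that nearly stationary points spread over too many balls of radius $a$. The function $H$ is finite and nonincreasing, and $\bar H$ is a decreasing bijection from $(0,R)$ onto $\R$. The estimator $\check\theta$ is constructed in three steps.
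\begin{enumerate}
\item Draw $Z\sim N(0,1)$, and release $a=\bar H^{-1}(Z)$ but not $Z$.
\item Release $\vartheta\in\R^p$, drawn from the density proportional to $e^{-U_a(\vartheta)}$, where
\begin{equation}\label{eq:U}
U_a(\vartheta)=\min_{y\in\Theta}\left\{q(y)^2+\frac{\|\vartheta-y\|}{epa}\right\}.
\end{equation}
\item Let $\chi=A_2p^2e^{A_2\ell/p}$. Run the estimator of Section~\ref{sec:search} on $\Theta'=\Theta\cap\Ball_{\chi a}(\vartheta)$, with parameters $\mu/2$ and $\xi/2$. If $\Theta'$ is a single point, return that point. If it is empty, return $\theta^{(0)}$.
\end{enumerate}

The square in \eqref{eq:U} lets a slope of order $\sqrt{p\log t}$ outweigh a volume ratio of $t^p$. It also means that the usual privacy proof for the exponential mechanism does not apply. We analyze the first two steps jointly, using the fact that the first step rarely selects a scale at which the second is sensitive.

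\subsection{Convergence analysis}

The following is our main upper bound. It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Assume Condition~\ref{cond:bounded}. Then (i) $\check\theta$ is $\mu$-GDP, and (ii) for every data set and every $\eps>0$ such that
\begin{equation}\label{eq:main}
n\ge C\,\frac B\mu\left(\Lambda(\eps)^2+p\int_\eps^{p\eps}\frac{du}{u\,g(u)^2}\right)^{1/2},
\end{equation}
we have $\Delta(\check\theta)\le\eps$ with probability at least $1-\xi$. In particular, it suffices that
\[
n\ge C\,\frac B\mu\,\Lambda(\eps)\sqrt{1+\log\log(ep)} .
\]
\end{theorem}

\begin{remark}
By monotonicity of $g$ and \eqref{eq:scaling}, we have $\log(eu/\eps)/g(u)^2\le3I(\eps)$ for $u\ge\eps$. Up to a constant, \eqref{eq:main} is therefore weaker than the requirement of Theorem~\ref{thm:search}(ii). Hence Theorem~\ref{thm:local} and Corollary~\ref{cor:normal} also hold for $\check\theta$, with no factor $\log\log p$.
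\end{remark}

\section{Lower bounds}\label{sec:lower}

In this section $\Theta=\Ball_{R/2}(0)$, $n\ge2$ and $\mu\le1$. A record is an arbitrary convex $B$-Lipschitz function $x$, and $\rho(x,\theta)=x(\theta)$. The bounds are thus minimax over the losses allowed by Condition~\ref{cond:bounded}; a particular loss may be easier. The estimators may know all parameters of the class. The proofs are in Appendix~\ref{app:lower}.

\subsection{Local strong convexity}

\begin{proposition}\label{prop:lower}
Let $R\ge64r$, $\tau r\le B/8$ and $0<\delta\le r/24$. Consider the data sets for which $\nabla\Ln$ is $2\tau$-Lipschitz and $\Delta(\theta)=\tau\|\theta-\hat\theta\|^2$ on $\Ball_r(\hat\theta)\subset\Theta$. If a $\mu$-GDP estimator is within $\delta$ of $\hat\theta$ with probability at least $1-\xi$ on each of them, then \eqref{eq:local} holds with $c$ in place of $C$.
\end{proposition}

\subsection{Arbitrary growth}

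Let $c_0=2^{-13}$. A \emph{profile} is a function $d:(0,\infty)\to(0,R]$ such that $d(u)$ and $h(u)=u/d(u)$ are nondecreasing and $d(c_0BR)=R$. Up to the constant $c_0$, every $D$ has these properties. Define $I_d$ and $\Lambda_d$ by \eqref{eq:functionals} with $h$ in place of $g$. An estimator \emph{solves} $(d,\eps,\xi)$ if, on every data set with $D\le d$, it has excess loss at most $\eps$ with probability at least $1-\xi$.

A \emph{noisy gradient method} sees the data only through a bounded number of answers
\[
\frac1n\sum_{i=1}^n\Psi(x_i,\theta_t)+\frac\sigma{\sqrt{b_t}}Z_t,\qquad\sum_tb_t\le1,
\]
where $\theta_t\in\Theta$ and $b_t$ are chosen adaptively. The number of answers and the computation between them are arbitrary.

\begin{theorem}\label{thm:lower}
Let $d$ be a profile and $0<\eps\le c_0BR$.
\begin{enumerate}[(i)]
\item If a $\mu$-GDP estimator solves $(d,\eps,\xi)$, then $n\ge c\frac B\mu\Lambda_d(\eps)$.
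\item If a noisy gradient method solves $(d,\eps,\xi)$ for every choice of subgradients, then $n\ge c\frac B\mu\sqrt{pI_d(\eps)}$.
\end{enumerate}
\end{theorem}

Part (i) matches Theorem~\ref{thm:main} up to $C\sqrt{1+\log\log(ep)}$. The two parts together show that no noisy gradient method beats Theorem~\ref{thm:search} by more than a constant, on any profile. Theorem~\ref{thm:main} does beat it.

\begin{corollary}\label{cor:sep}
Fix $p$ and $\mu$, and let $\xi=1/8$. There are problems $(d_m,\eps_m,\xi)$ that $\check\theta$ solves with sample sizes $n_m\to\infty$, and for which every noisy gradient method needs $\Omega(n_m\sqrt{\log n_m})$ observations.
\end{corollary}

The accuracy $\eps_m$ in this example is exponentially small. In terms of accuracy, the gap is of order $\sqrt{\log\log(BR/\eps_m)}$.

\section{Discussion}\label{sec:discussion}

Under local quadratic growth, the sample complexity of private M-estimation is given by \eqref{eq:local}, and not knowing the curvature costs only a constant. Under arbitrary growth in fixed dimension, it is determined by the single hardest scale. Noisy gradient methods instead pay for all scales together.

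Three questions remain open. We do not know whether the integral over the first $\log p$ scales in \eqref{eq:main} is necessary; it is the only source of the factor $\sqrt{\log\log p}$. We have no polynomial-time implementation of the sampler, so Theorem~\ref{thm:main}, unlike Theorem~\ref{thm:local}, is purely a statement about sample size. Finally, our constants were chosen to keep the proofs short and are far too large for practical use.

\appendix

\section{Proofs for the noisy search}

\subsection{Proof of Theorem~\ref{thm:search}}\label{app:search}

We give the main argument first and the supporting lemmas afterwards.

\subsubsection{Main argument}

The empirical losses of two neighbors differ by a $\mu\sigma$-Lipschitz function, and both denominators in \eqref{eq:M} are at least $\|y-\theta\|$. So $M$ has sensitivity at most $\mu\sigma$, and $\widehat M$ has sensitivity at most $2\mu\sigma$. A round of weight $b$ has budget at most $4b+b+4b$. The total budget is at most $9/20+1/2<1$. Every weight is at least $b(B/2)$, so there are at most $n^2\mu^2$ rounds. This proves (i). Part (iii) follows from Lemma~\ref{lem:compute}, since projection onto an intersection of two balls is explicit.

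For (ii) we may assume $\eps<BR$. Put $v_*=\eps/1024$. Call a node, or a round at that node, \emph{high} if $v\ge64v_*$ and \emph{early} if $v\ge256v_*$. All values of $v$ lie in the grid $\mathcal V=\{2BR\cdot4^j:j\in\mathbb Z\}$. Define
\[
w(v)=b\bigl(g(v)/1024\bigr),\qquad W=\sum_{v\in\mathcal V,\ v\ge64v_*}w(v).
\]
Since $g(v)^{-2}\le3\int_v^{4v}D(u)^2u^{-3}\,du$, we have $W\le Cp\sigma^2I(v_*)$. By \eqref{eq:scaling}, a large enough constant in (ii) ensures that
\begin{equation}\label{eq:small}
W\le10^{-5},\qquad\zeta\le g(v_*)/4,\qquad12\sigma(\sqrt p+2\sqrt\ell)\le g(\eps).
\end{equation}

Write $\bar M=M+\zeta$. For a round at $(\theta,v,\gamma)$, let $\kappa=\max\{\gamma/\sqrt p,\zeta\}/8$. Call the round \emph{faulty} if one of its readings differs from $\bar M$ by more than $\kappa$, or if $\Ln(y)$ exceeds the minimum of $\Ln$ over the set used in step 2 by more than $v/128$. Let $F$ be the total weight of the faulty rounds. By Lemma~\ref{lem:faults}, $F\le10^{-5}$ with probability at least $1-\xi/2$. We work on this event.

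\paragraph{The total vote.}
Let $T$ be the weight of all rounds and $V$ the weight of the accepted ones. At least one round is played, since $b(B/2)\le w(2BR)\le W$. Consecutive weights differ by a factor of at most $4$, so the stopping rule gives $5T>1/20$.

Rejections at the root are faulty, by Lemma~\ref{lem:round}(b). Any other rejection removes a node, and has at most four times the weight of the accepted round that created the node. Hence $T\le5V+F$, and $V>10^{-3}$.

\paragraph{Early rounds whose node is later removed.}
Consider an early accepted round whose pushed node is later removed. By Lemma~\ref{lem:round}(b), either this round or the removing round is faulty. Their weights differ by a factor of at most $4$. So such rounds have total weight at most $5F$.

\paragraph{Early rounds whose node survives.}
Now consider the rounds that created the nodes of the final stack. Every push at least halves $v\gamma^3$. Therefore nodes of the final stack with equal $v$ have distinct $\gamma$, and nodes with $\gamma=B/2$ have distinct values $v\le2BR$.

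By Lemma~\ref{lem:round}(c), a high retry that is not faulty has weight less than $w(v)$. For fixed $v$, these weights are distinct powers of $4$ times a common factor. So the surviving high retries have total weight at most $\frac43W+F$.

The surviving early advances made at $\gamma=B/2$ have total weight at most $W$, because $b(B/2)\le w(v)$ for $v\le2BR$.

Any other surviving early advance lies in a maximal run of consecutive advances along the stack. This run does not start at the root, since then $\gamma$ would equal $B/2$ throughout. So it follows a retry, of weight $b'$ say. That retry is high, because it multiplies $v$ by $4$ and the advances only decrease $v$. The advances of the run made at $\gamma<B/2$ have weights $4b',b',b'/4,\dots$, which sum to at most $\frac{16}3b'$.

The surviving early rounds thus have total weight at most $W+\frac{19}3(\frac43W+F)\le10W+7F$.

\paragraph{Conclusion.}
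By Lemma~\ref{lem:round}(a), an accepted round that is neither early nor faulty votes for a point of $S(\eps/2)$. The vote outside $S(\eps/2)$ is therefore at most $10W+13F<V/2$. It follows that the selected ball has radius at most $D(\eps)$ and contains a point of $S(\eps/2)$. Apply Lemma~\ref{lem:NGD} with $b=1/2$ and $t=2\sqrt\ell$. Except with probability $2\xi^2\le\xi/2$,
\[
\Delta(\tilde\theta)\le\eps/2+4\sqrt2\,\sigma D(\eps)(\sqrt p+2\sqrt\ell)\le\eps,
\]
where the last step uses \eqref{eq:small}. \qed

\subsubsection{Supporting lemmas}

\begin{lemma}\label{lem:NGD}
Let $y=\NGD(\theta,s,b)$ and $t>0$. With probability at least $1-2e^{-t^2/2}$,
\[
\Ln(y)-\min_{\Theta\cap\Ball_s(\theta)}\Ln\le4s\varsigma(\sqrt p+t).
\]
\end{lemma}

\begin{proof}
We may assume $s>0$. Note that $2B\le\varsigma\sqrt K$. If $t>K$, the left side is at most $2Bs\le s\varsigma t$. Let $t\le K$, and let $z$ attain the minimum. Expanding $\|y_{k+1}-z\|^2$, summing over $k$ and using convexity gives
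\[
\Ln(y)-\Ln(z)\le\frac{s^2}{2\eta K}+\eta B^2+\eta\varsigma^2\sum_k\|Z_k\|^2+\frac\varsigma{\sqrt K}\sum_k\langle Z_k,z-y_k\rangle .
\]
The first two terms sum to at most $s\varsigma\sqrt p$. By the chi-squared bound of \cite{LM}, $\sum_k\|Z_k\|^2\le2Kp+3t^2/2$ except with probability $e^{-t^2/2}$. The third term is then at most $s\varsigma(2\sqrt p+3t/2)$. The last term is a martingale with conditionally Gaussian increments and total conditional variance at most $4s^2\varsigma^2$. It exceeds $2s\varsigma t$ with probability at most $e^{-t^2/2}$.
\end{proof}

\begin{lemma}\label{lem:M}
The function $M(\theta,\cdot)$ is nondecreasing. If $\Delta(\theta)\le u/2$, then $M(\theta,u)\ge g(u/2)/\sqrt p$. If $\Delta(\theta)\ge2u$, then $M(\theta,u)\le-g(\Delta(\theta))/2$.
\end{lemma}

\begin{proof}
Monotonicity is clear. For the lower bound, fix $y$ and let $u'=\max\{\Delta(y),u/2\}$. The numerator in \eqref{eq:M} is at least $u'$, and both denominators are at most $\sqrt p\,D(u')$. For the upper bound, take $y=\hat\theta$ in the first ratio.
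\end{proof}

\begin{lemma}\label{lem:round}
Assume \eqref{eq:small}.
\begin{enumerate}[(a)]
\item If a reading of $(z,u)$ in a non-faulty round is at least $\gamma/\sqrt p$, then $\Delta(z)<\max\{2u,v_*\}$.
\item A non-faulty round is accepted if its node is the root, or was created by a high non-faulty round.
\item A high, accepted, non-faulty round with $\gamma\le g(v)/1024$ is an advance.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\bar M(z,u)\ge\gamma/\sqrt p-\kappa\ge-\zeta/8$. So $M(z,u)\ge-9\zeta/8>-g(v_*)/2$, and the claim follows from Lemma~\ref{lem:M}.

(b) For a node $(z,v',\gamma')$, put $X=\max\{2\gamma'/\sqrt p,\zeta\}$. It suffices to show that $\bar M(z,v')\ge7X/8$, since a non-faulty reading is then at least $3X/4\ge\gamma'/\sqrt p$. At the root, Lemma~\ref{lem:M} gives $\bar M\ge\zeta+B/\sqrt p\ge X$.

Now let the node be created by a high non-faulty round with slope $\gamma$. Whether that round advanced or retried, we have $\gamma\le2\gamma'$, and the round obtained a reading of $(z,u)$ of at least $2\gamma'/\sqrt p$, where $u=v'/4\ge v_*$. By (a), $\Delta(z)\le v'/2$, so $\bar M(z,v')\ge\zeta$. Also
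\[
\bar M(z,v')\ge\bar M(z,u)\ge2\gamma'/\sqrt p-X/8 .
\]
One of these two bounds is at least $7X/8$.

(c) By (a), $\|\theta-\hat\theta\|\le D(2v)\le2v/g(v)\le v/\max\{\gamma,\zeta\}$. So the ball in step 2 contains $\hat\theta$, and $\Delta(y)\le v/128$. By Lemma~\ref{lem:M} and \eqref{eq:scaling},
\[
\bar M(y,v/64)\ge\zeta+\frac{g(v)}{128\sqrt p}\ge\zeta+\frac{8\gamma}{\sqrt p}\ge\kappa+\frac{4\gamma}{\sqrt p}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:faults}
We have $\Prob(F>10^{-5})\le\xi/2$.
\end{lemma}

\begin{proof}
Condition on the past at the start of a round of weight $b$. Let $\varsigma=\sigma/\sqrt b$ and $z=8\kappa/\varsigma$, so that $z^2=\max\{A,A^2b\ell\}$. The numerical error in a reading is at most $\sigma\le\kappa/2$. Hence each reading is off by more than $\kappa$ with probability at most $2e^{-z^2/512}$.

The radius $s$ in step 2 satisfies $s\varsigma\sqrt p\le v/\sqrt A$ and $s\varsigma z\le v$. By Lemma~\ref{lem:NGD} with $t=z/1024$, the optimization error exceeds $v/128$ with probability at most $2\exp(-z^2/2^{21})$. The round is therefore faulty with probability at most
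\[
6\exp(-z^2/2^{21})\le6e^{-16-\lambda b},\qquad\lambda=2^{30}\ell .
\]
Consequently $\E[\exp(\lambda b\mathbf 1\{\text{faulty}\})\mid\text{past}]\le1+6e^{-16}\lambda b$. The weights sum to at most $1/20$, so $\E e^{\lambda F}\le\exp(e^{-16}\lambda)$. Markov's inequality gives $\Prob(F>10^{-5})\le\exp(-10^{-5}\lambda/2)\le\xi/2$.
\end{proof}

\begin{lemma}\label{lem:compute}
If $\Theta$ is a ball and $\mu\le1$, each value $\widehat M(\theta,u)$ needed by the search can be computed in $\mathrm{poly}(n,p)$ operations and evaluations.
\end{lemma}

\begin{proof}
There are at most $n^2$ rounds, so $|\log(u/(BR))|=O(n^2)$. We have $-B\le M(\theta,u)\le B+2u/R$ for all $u\ge0$. As $M(\theta,\cdot)$ is concave and nondecreasing, it is $(4B/u+2/R)$-Lipschitz on $[u/2,\infty)$. Next, $M(\theta,u)\ge t$ if and only if
\[
\min_{y\in\Theta}\Bigl[\Ln(y)-\Ln(\theta)-\max\bigl\{t\|y-\theta\|,\ t\sqrt p\,\|y-\theta\|_\infty\bigr\}\Bigr]\ge-u .
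\]
For $t\le0$ this is one convex program. For $t>0$ it is the minimum of $2p$ convex programs, one for each signed coordinate.

Solving these to accuracy $\eta\le u/2$ shows either that $M(\theta,u+\eta)\ge t$ or that $M(\theta,u-\eta)<t$. Choose $\eta$ with $\eta(4B/u+2/R)=B/(2n)$, and bisect on $t$ down to width $B/(2n)$. The ellipsoid method solves each program in time polynomial in $p$ and the logarithm of the inverse relative accuracy \cite{Bubeck}, and that logarithm is $O(n^2+\log p)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

By convexity, $\Delta(\theta)\ge\tau r\|\theta-\hat\theta\|$ outside $\Ball_r(\hat\theta)$. Hence $D(u)\le2\max\{\sqrt{u/\tau},u/(\tau r)\}$, and $S(\eps)\subseteq\Ball_\delta(\hat\theta)$ for $\eps=\tau\delta^2$. Splitting the integral at $\tau r^2$ and $\tau rR$, and using $D\le R$ on the last piece, gives
\[
I(\eps)\le\frac4{\tau^2\delta^2}+\frac{4\log(R/r)}{\tau^2r^2}+\frac1{2\tau^2r^2},\qquad g(\eps)\ge\frac{\tau\delta}2 .
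\]
Now apply Theorem~\ref{thm:search}(ii). \qed

\subsection{Proof of Corollary~\ref{cor:normal}}

Here constants may depend on the model. Let $L(\theta)=\E[\rho(X,\theta)-\rho(X,\theta_0)]$. By convexity and compactness, $L(\theta)\ge c_1\|\theta-\theta_0\|^2$ on $\Theta$. The process $\Ln(\theta)-\Ln(\theta_0)-L(\theta)$ has sub-Gaussian increments of scale $B\|\theta-\theta'\|/\sqrt n$. By Dudley's tail bound, its absolute value reaches $st$ somewhere on $\Theta\cap\Ball_s(\theta_0)$ with probability at most $Ce^{-cnt^2}$.

Suppose that $c_1s^2\ge2u$ and $S(u)\not\subseteq\Ball_s(\theta_0)$. By convexity, some $\theta\in\Theta$ at distance $s$ from $\theta_0$ has $\Ln(\theta)\le\Ln(\theta_0)+u$. The process is at most $-c_1s^2/2$ there, so this event has probability at most $Ce^{-cns^2}$. It follows that $S(1/n)$ shrinks to $\theta_0$ in probability, that $\E D(u)^2\le C(u+1/n)$, and that $\E I(1/n)\le Cn$.

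For fixed $t\in(0,1)$ and $\eps=t/n$, inequality \eqref{eq:scaling} now gives
\[
\sigma^2\bigl(pI(\eps)+\ell/g(\eps)^2\bigr)=O_p\bigl((p+\ell)/(n\mu_n^2)\bigr)=o_p(1).
\]
By Theorem~\ref{thm:search}, $\Delta(\tilde\theta)=o_p(1/n)$, and $\tilde\theta$ is consistent. By \cite[Theorem 5.23]{vdV}, any such near-minimizer has the stated limit when the loss is Lipschitz and almost surely differentiable at $\theta_0$, and its expectation has a nonsingular second-order expansion. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Main argument}

By Lemma~\ref{lem:privacy}, the pair $(a,\vartheta)$ is $(\mu/2)$-GDP. Given this pair, the last step is $(\mu/2)$-GDP. Composition \cite{DRS} proves (i).

For (ii), write $\Lambda=\Lambda(\eps)$. A large constant in \eqref{eq:main} gives $A_1\sigma\Lambda\le1/10$. By Lemmas~\ref{lem:cover} and~\ref{lem:scale}, with probability at least $1-\xi/2$ we have $\hat\theta\in\Theta'$ and $a\le D(\eps)$. On this event, the sublevel sets within $\Theta'$ have diameter at most $\min\{D(u),2\chi D(\eps)\}$. The integral $I'$ for the problem on $\Theta'$ therefore satisfies
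\[
I'(\eps)\le\int_\eps^{p\eps}\frac{du}{u\,g(u)^2}+\frac{\log\chi}{g(p\eps)^2}+\frac2{g(\eps)^2},
\]
where we split at $p\eps$ and $\chi\eps$. By the definition of $\Lambda$,
\[
\frac{p\log\chi}{g(p\eps)^2}\le C\,\frac{p\log(ep)+\ell}{g(p\eps)^2}\le C\Lambda^2,\qquad\frac{p+\ell}{g(\eps)^2}\le\Lambda^2 .
\]
So \eqref{eq:main} implies the hypothesis of Theorem~\ref{thm:search}(ii) on $\Theta'$, which proves (ii). The final claim follows from
\[
p\int_\eps^{p\eps}\frac{du}{u\,g(u)^2}\le\Lambda^2\int_\eps^{p\eps}\frac{du}{u\log(eu/\eps)}=\Lambda^2\log\log(ep).
\]
This completes the proof. \qed

\subsection{Supporting lemmas}

Let $y^*$ be a measurable choice of minimizer in \eqref{eq:U}, and put $Q=q(y^*)$. For integers $k\ge1$, let
\[
\beta=epa,\qquad\omega_k=ea\exp\bigl((k+|Z|)^2/(4p)\bigr).
\]
On the event $k-1\le Q<k$, set $G=(\|\vartheta-\hat\theta\|-\omega_k)_+/\beta$. Note that $Z=\bar H(a)$ is a function of $a$. The first lemma holds for every convex $B$-Lipschitz function in the role of $\Ln$.

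\begin{lemma}\label{lem:moments}
We have $\E[e^{Q^2/8}\mid a]\le Ce^{Z^2/2}$ and $\E[e^{G/2}\mid a]\le C2^pe^{Z^2/2}$. Moreover, $\E e^{Q^2/16}\le C$.
\end{lemma}

\begin{proof}
If $ea\le R$, monotonicity of $H$ gives $H(ea)\le\log\int_a^{ea}e^{H(t)}\,dt/t\le Z$. So any $y\in\Theta$ with $\|y-\hat\theta\|\ge ea$ satisfies
\[
2\sqrt{p\log\bigl(\|y-\hat\theta\|/(ea)\bigr)}\le q(y)+Z .
\]
Thus $q(y)<k$ implies $y\in\Ball_{\omega_k}(\hat\theta)$. On the event $k-1\le Q<k$, it follows that $U_a(\vartheta)\ge(k-1)^2+G$. Taking $y=\hat\theta$ in \eqref{eq:U} shows that the normalizing constant is at least $\int e^{-\|x\|/\beta}\,dx$.

For any $\omega\ge0$ and $\beta>0$, integration over level sets gives
\[
\frac{\int e^{-(\|x\|-\omega)_+/\beta}\,dx}{\int e^{-\|x\|/\beta}\,dx}
=\frac1{p!}\int_0^\infty e^{-t}\Bigl(\frac\omega\beta+t\Bigr)^pdt
=\sum_{i=0}^p\frac{(\omega/\beta)^i}{i!}\le\Bigl(1+\frac\omega\beta\Bigr)^p .
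\]
Our choice of $\beta$ gives $(1+\omega_k/\beta)^p\le\exp(1+(k+|Z|)^2/4)\le\exp(1+k^2/2+Z^2/2)$. For $\lambda\in\{0,1/2\}$, apply the last display at scale $\beta/(1-\lambda)$ to get
\begin{align*}
\E\bigl[e^{\lambda G}\mathbf 1\{k-1\le Q<k\}\mid a\bigr]
&\le(1-\lambda)^{-p}\exp\bigl(1+k^2/2+Z^2/2-(k-1)^2\bigr)\\
&\le(1-\lambda)^{-p}\exp\bigl(4+Z^2/2-k^2/4\bigr).
\end{align*}
Summing over $k$, with the factor $e^{k^2/8}$ when $\lambda=0$, gives the two conditional bounds. By Jensen's inequality, $\E[e^{Q^2/16}\mid a]\le Ce^{Z^2/4}$, and the right side has finite mean.
\end{proof}

\begin{lemma}\label{lem:privacy}
If $A_1$ is large enough, then $(a,\vartheta)$ is $(\mu/2)$-GDP.
\end{lemma}

\begin{proof}
Let $\Ln$ and $\Ln'$ come from neighbors. For $s\in[0,1]$, run the sampler on $(1-s)\Ln+s\Ln'$, and mark the resulting objects with a subscript $s$. Put $\eta=\mu/A_1$. Each $q_s(y)$ is $\eta$-Lipschitz in $s$, and hence so are $H_s(a)$ and $\bar H_s(a)$. The output has the positive density
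\[
\pi_s(a,\vartheta)=\varphi(\bar H_s(a))\,\frac{e^{H_s(a)-\bar H_s(a)}}a\cdot\frac{e^{-U_{s,a}(\vartheta)}}{\int e^{-U_{s,a}}}
\qquad\text{on }(0,R)\times\R^p .
\]
Since $q_s$ is uniformly bounded, $U_{s,a}(\vartheta)$ is Lipschitz in $s$, uniformly in $(a,\vartheta)$. Using the minimizer at $s$ as a competitor at $s'$ gives
\[
U_{s',a}(\vartheta)\le U_{s,a}(\vartheta)+2\eta Q_s|s'-s|+\eta^2|s'-s|^2 .
\]
So $|\partial_sU_{s,a}(\vartheta)|\le2\eta Q_s$ wherever the derivative exists. For almost every $(s,a,\vartheta)$, we conclude that
\[
|\partial_s\log\pi_s|\le\eta\,\Xi_s,\qquad\Xi_s=|\bar H_s(a)|+2+2Q_s+2\E_s[Q_s\mid a].
\]
Under $\pi_s$, the variable $\bar H_s(a)$ is standard normal. Lemma~\ref{lem:moments} and Jensen's inequality give $\E_s\exp(\Xi_s^2/C)\le2$, with $C$ independent of $A_1$.

Fix a test $\phi$ that is not almost everywhere $0$ or almost everywhere $1$, and let $P_s=\E_s\phi\in(0,1)$. By Fubini's theorem, $P_s$ is absolutely continuous. Jensen's inequality under the law $\phi\pi_s/P_s$ gives
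\[
|\partial_sP_s|\le\eta\,\E_s[\Xi_s\phi]\le C\eta P_s\sqrt{\log(2/P_s)} .
\]
Applying this to $1-\phi$ gives the same bound with $1-P_s$ in place of $P_s$. By the Mills ratio bounds, $\varphi(\Phi^{-1}(x))\ge cx\sqrt{\log(2/x)}$ for $x\le1/2$. Therefore $|\partial_s\Phi^{-1}(P_s)|\le C\eta$ almost everywhere. Integrating gives $|\Phi^{-1}(P_1)-\Phi^{-1}(P_0)|\le C\mu/A_1\le\mu/2$.
\end{proof}

\begin{lemma}\label{lem:cover}
If $A_2$ is large enough, then $\|\vartheta-\hat\theta\|\le\chi a$ with probability at least $1-\xi/4$.
\end{lemma}

\begin{proof}
By the Gaussian tail bound, Lemma~\ref{lem:moments} and Markov's inequality, with probability at least $1-\xi/4$ we have $|Z|\le C\sqrt\ell$, $Q\le C\sqrt\ell$ and $G\le C(p+\ell)$. With $k=\lfloor Q\rfloor+1$, we then get
\[
\|\vartheta-\hat\theta\|\le\omega_k+\beta G\le ea\,e^{C\ell/p}+Cp^2(1+\ell/p)\,a\le\chi a.\qedhere
\]
\end{proof}

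\begin{lemma}\label{lem:scale}
If $A_1\sigma\Lambda(\eps)\le1/10$, then $a\le D(\eps)$ with probability at least $1-\xi/4$.
\end{lemma}

\begin{proof}
Write $D_0=D(\eps)$. We may assume $D_0<R$. Let $\|y-z\|=D_0e^j$ with $j>0$, and put $u=\max\{\Delta(y),\Delta(z)\}$. Then $D(u)\ge D_0e^j$. By monotonicity of $D$ and $g$, this forces $u\ge\eps e^j$. Comparing the worse of the two points with $\hat\theta$ gives
\[
\max\{q(y),q(z)\}\ge\frac{g(u)}{A_1\sigma}\ge10\sqrt{pj+\ell}.
\]
Hence, for $0<i\le\log(R/D_0)$,
\[
H(D_0e^i)\le\sup_{j\ge i}\bigl\{2\sqrt{p(j-i)}-10\sqrt{pj+\ell}\bigr\}\le-4\sqrt i-4\sqrt\ell .
\]
As $\int_0^\infty e^{-4\sqrt i}\,di=1/8$, we get $\bar H(D_0)\le-4\sqrt\ell$. Thus $\Prob(a>D_0)=\Phi(\bar H(D_0))\le e^{-8\ell}\le\xi/4$.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

\subsubsection{Main argument}

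We build a family of losses whose minimizer is specified by one independent choice at each scale.

\paragraph{Scales.}
Let $\gamma_i=2^{10+i}h(\eps)$ for $i\ge0$. Put $u_0=\eps$ and $r_0=\eps/\gamma_0$. For $i\ge1$, let $u_i$ be the smallest solution of $h(u)=\gamma_i/8$, which exists because $h$ is continuous and unbounded, and put $r_i=d(u_i)/4$. Let $m\ge0$ be the first index with $d(u_{m+1})=R$. The $r_i$ are nondecreasing, and for $0\le i\le m$,
\begin{equation}\label{eq:scales}
u_{i+1}/u_i\le2r_{i+1}/r_i,\qquad h(u_i)\ge\gamma_i/1024 .
\end{equation}
Since $u_m\le c_0BR$, we have $\gamma_m\le1024c_0B=B/8$. Call $i\le m$ \emph{active} if $r_{i+1}\ge256r_i$. The index $0$ is active, because $r_0=d(\eps)/1024$.

\paragraph{The family.}
For active $i$, let $\mathcal P_i$ be a maximal $4r_i$-separated subset of $\Ball_{r_{i+1}/4}(0)$. Comparing volumes gives
\[
|\mathcal P_i|\ge\bigl(r_{i+1}/(16r_i)\bigr)^p\ge(r_{i+1}/r_i)^{p/2}\ge16 .
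\]
For other $i$, let $\mathcal P_i=\{0\}$. Given $V\in\prod_{i\le m}\mathcal P_i$, put $z_{m+1}=0$ and $z_i=z_{i+1}+V_i$. Summing a geometric series shows that
\begin{equation}\label{eq:nested}
\|z_j-z_i\|\le r_i/2\qquad\text{for }j\le i\le m+1 .
\end{equation}
Define $f_V=\sum_{i=0}^mf_i$, where
\[
f_0(\theta)=\gamma_0\|\theta-z_0\|,\qquad f_i(\theta)=\gamma_i(\|\theta-z_i\|-r_i)_+\quad(i\ge1).
\]
Its minimum is $0$, attained at $z_0\in\Theta$.

This loss satisfies $D\le d$. For $u\le u_1$, we have $D(u)\le2u/\gamma_0\le d(u)$. For $u_i\le u\le u_{i+1}$ with $1\le i\le m$, we have $h(u)\le\gamma_i/4$, so $D(u)\le2r_i+2u/\gamma_i\le d(u)$. Beyond $u_{m+1}$, we have $d=R$.

Moreover, $f_V(\theta)\le\eps$ implies $\|\theta-z_i\|\le r_0+r_i/2<2r_i$. Such a point $\theta$, together with $V_{>i}$, determines $V_i$.

\paragraph{Proof of (i).}
Fix an active $i$ and all coordinates of $V$ except $V_i$. Let $k=\lceil2n\gamma_i/B\rceil\le n/2$. Take $k$ records equal to $\frac nk\sum_{j\le i}f_j$, and the rest equal to $\frac n{n-k}\sum_{j>i}f_j$. All records are $B$-Lipschitz, the empirical loss is $f_V$, and only the first $k$ records depend on $V_i$. Since $(k-1)\mu\le4\gamma_i/\sigma$, Lemma~\ref{lem:packing} gives
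\[
\sigma^2\bigl(p\log(2r_{i+1}/r_i)+\ell\bigr)\le C\gamma_i^2 .
\]
The case $i=0$ extends this bound to the inactive indices. By \eqref{eq:scales}, for $u_i\le u\le u_{i+1}$,
\[
\sigma^2\bigl(p\log(eu/\eps)+\ell\bigr)\le C\sum_{j\le i}\gamma_j^2\le Ch(u)^2 .
\]
Beyond $u_{m+1}$, the ratio defining $\Lambda_d$ is decreasing. Hence $\sigma\Lambda_d(\eps)\le C$.

\paragraph{Proof of (ii).}
Let the $V_i$ be independent and uniform, and let every record equal $f_V$. Use the subgradient $\sum_j\nabla f_j$, with $\nabla f_j=0$ wherever $f_j=0$. Let $Y$ be the transcript, including the internal randomness of the method. Define
\[
G_i(\theta)=\sum_{j\le i}\nabla f_j(\theta),\qquad
\bar G_i(\theta)=\Bigl(\sum_{j\le i}\gamma_j\Bigr)\frac{\theta-z_{i+1}}{\|\theta-z_{i+1}\|}\,\mathbf 1\{\|\theta-z_{i+1}\|>2r_{i+1}\}.
\]
If $G_i$ is replaced by $\bar G_i$ in the answers, the law of $Y$ depends only on $V_{>i}$. The conditional mutual information is at most the mean Kullback--Leibler divergence to this law. By the chain rule,
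\[
\mathrm{MI}(V_i;Y\mid V_{>i})\le\mathrm{MI}(V_{\le i};Y\mid V_{>i})\le\frac1{2\sigma^2}\,\E\sum_tb_t\|G_i(\theta_t)-\bar G_i(\theta_t)\|^2 .
\]
For active $i$, Fano's inequality bounds the left side below by $\frac78\log|\mathcal P_i|-\log2\ge\frac p4\log(r_{i+1}/r_i)$. Divide by $\gamma_i^2$, sum, and apply Lemma~\ref{lem:overlap} to get
\[
p\sigma^2\sum_{i\text{ active}}\frac{\log(r_{i+1}/r_i)}{\gamma_i^2}\le C .
\]
On the other hand, \eqref{eq:scales} gives $I_d(\eps)\le C\sum_{i\le m}\gamma_i^{-2}\log(2r_{i+1}/r_i)+8\gamma_m^{-2}$. The inactive terms and the last term total at most $C\gamma_0^{-2}$, which the active term $i=0$ absorbs. Hence $p\sigma^2I_d(\eps)\le C$. \qed

\subsubsection{Supporting lemmas}

\begin{lemma}\label{lem:packing}
Let $N\ge8$ data sets differ pairwise in at most $k$ records, and let $E_1,\dots,E_N$ be disjoint sets. Suppose that a $\mu$-GDP algorithm with $\mu\le1$ outputs a point of $E_j$ with probability at least $1-\xi$ on the $j$th data set. Then $(k-1)\mu\ge c\sqrt{\log N+\ell}$.
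\end{lemma}

\begin{proof}
Some $E_j$ has probability at most $1/N$ on the first data set. Group privacy gives $k\mu\ge\Phi^{-1}(1-\xi)+\Phi^{-1}(1-1/N)$. The right side exceeds $2$, so $(k-1)\mu$ is at least half of it. Finally, $\Phi^{-1}(1-x)\ge c\sqrt{\log(1/x)}$ for $x\le1/8$.
\end{proof}

\begin{lemma}\label{lem:overlap}
For every $\theta$, we have $\sum_{i\text{ active}}\gamma_i^{-2}\|G_i(\theta)-\bar G_i(\theta)\|^2\le13$.
\end{lemma}

\begin{proof}
Let $t=\|\theta-z_0\|$. Along the active indices, $r_{i+1}$ grows by a factor of at least $256$ at each step.

First suppose $\|\theta-z_{i+1}\|>2r_{i+1}$. By \eqref{eq:nested}, $\frac32r_{i+1}<t\le\frac54\|\theta-z_{i+1}\|$. For $j\le i$, the vector $\nabla f_j(\theta)/\gamma_j$ is the unit vector along $\theta-z_j$. It differs from the unit vector along $\theta-z_{i+1}$ by at most $r_{i+1}/\|\theta-z_{i+1}\|$. So $\|G_i-\bar G_i\|\le\frac52\gamma_ir_{i+1}/t$, and these indices contribute at most $3$.

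For the other indices, $\bar G_i=0$ and $t\le\frac52r_{i+1}$. Let $J$ be the largest $j\le m$ with $r_j<2t$, or $0$ if there is none. For $j>J$, \eqref{eq:nested} gives $f_j(\theta)=0$. Hence $\|G_i\|\le2\gamma_{\min\{i,J\}}$. The indices $i\ge J$ contribute at most $16/3$. An index $i<J$ must satisfy $\frac25t\le r_{i+1}<2t$. At most one active index does so, and it contributes at most $4$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $\psi_r(\theta)$ equal $\|\theta\|^2$ on $\Ball_r(0)$ and $2r\|\theta\|-r^2$ outside it. This function is convex and $2r$-Lipschitz, and its gradient is $2$-Lipschitz. Both families below belong to the stated class and have $\hat\theta=z$.

First let $z$ range over a $3\delta$-separated subset of $\Ball_{24\delta}(0)$ with at least $8^p$ points. Start with all records equal to $\tau\psi_{2r}$. Subtract $2\tau\frac nk\langle z,\cdot\rangle$ from the first $k=\lceil96\tau\delta n/B\rceil$ of them. All records are $B$-Lipschitz. Lemma~\ref{lem:packing}, applied to the balls $\Ball_\delta(z)$, gives $\tau\delta n\mu/B\ge c\sqrt{p+\ell}$.

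Next let $z$ range over an $r$-separated subset of $\Ball_{R/4}(0)$ with at least $(R/(4r))^p\ge(R/r)^{p/2}$ points. Take $k=\lceil2\tau rn/B\rceil$ records equal to $\frac nk\tau\psi_r(\cdot-z)$, and the rest equal to zero. Lemma~\ref{lem:packing} gives $\tau rn\mu/B\ge c\sqrt{p\log(R/r)}$. Averaging the two bounds on $n$ proves the claim. \qed

\subsection{Proof of Corollary~\ref{cor:sep}}

For $m\ge2$, let $\eps_m=c_0BRe^{-m}$. Put $d_m(u)=R$ for $u>c_0BR$. Otherwise put $d_m(u)=u/h_m(u)$, where
\[
h_m(u)=c_0B\sqrt{\frac{1+(\log(u/\eps_m))_+}{1+m}} .
\]
This is a profile, and direct calculation gives
\[
\Lambda_{d_m}(\eps_m)^2=\frac{(p+\log8)(1+m)}{(c_0B)^2},\qquad
I_{d_m}(\eps_m)\ge\frac{(1+m)\log(1+m)}{(c_0B)^2}.
\]
For fixed $p$ and $\mu$, Theorem~\ref{thm:main} applies with $n_m\asymp\sqrt m$. By Theorem~\ref{thm:lower}(ii), a noisy gradient method needs $\Omega(\sqrt{m\log m})$ observations. \qed

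\end{document}
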